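# Optimal Average Degree Estimation on Random Zipf Corpora by Screened Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract** The average term degree of a hidden text source is commonly estimated by the harmonic mean of a random walk sample. With $n$ independent samples its relative variance is $(H-1)/n$, where $H=\langle d\rangle\langle 1/d\rangle$. Wang, Liang and Lu showed that $H\approx\frac12\ln N$ when $N$ terms follow Zipf's law with exponent one. We improve this bound through the same interface, by spending queries mainly on terms that occur only once in the downloaded documents. We prove a finite-sample bound for the stationary walk on every connected document-term graph. We then consider random Zipf corpora whose top term occurs in a constant fraction of the documents, whose average document length exceeds a logarithmic threshold, and whose Mandelbrot shift is not too large. For budgets $n$ in an explicit range, the relative variance falls to $(1+o(1))\ln(N/n)/(2n)$ at exponent one. At exponent $s>1$ it falls to order $H/(n\ell)+H/n^{2-1/s}$, where $\ell$ is the average document length. A local minimax bound shows that both rates, and the constant in the first, are optimal among adaptive crawlers that query only terms they have read and learn nothing from their spelling.

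**Keywords** Hidden data source, random walk, average degree, Zipf's law, missing mass, minimax estimation.

## 1 Introduction

A text collection behind a search form answers two kinds of requests. A query reports the documents that match a term, and a download reports the terms of a document. Providers ration both, so a profile of the collection has to be built from few requests. A basic entry of such a profile is the average degree $\langle d\rangle$ of the $N$ terms, where the degree of a term is the number of documents containing it.

A random walk visits terms in proportion to their degrees, and the harmonic mean of the visited degrees corrects this bias. Wang, Liang and Lu [16] analysed this estimator for $d_i=A/(\alpha+i)$, treating its $n$ samples as independent. Their main theorem gives the relative variance

$$\frac1n\left(\frac12\ln\frac{N+\alpha}{1+\alpha}-1\right),\tag{1}$$

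against order $N/(n\ln^2N)$ for the mean of a uniform sample. For general degrees, (1) becomes $(H-1)/n$ with $H=\langle d\rangle\langle1/d\rangle$. Once the Zipf exponent exceeds one, $H$ is polynomially large.

The harmonic mean uses one term of each downloaded document. The other terms cost nothing to read, and their repetitions show which of them are frequent. The variance comes from rare terms, so the queries should go to terms that have not repeated. We call this *screening*.

Our contributions are as follows. The conditions (Z) and (L) are the Zipf and document length conditions of Section 3.

- We give an estimator of $1/\langle d\rangle$ that is unbiased under the stationary walk on every connected graph, and we bound its variance without assuming independent samples (Theorem 1).
- On random corpora satisfying (Z) and (L), a logarithmic burn-in, $m$ documents and $q$ extra queries give relative mean squared error at most
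$$(1+o(1))\,H\max\left\{\frac1{m\ell},\frac Mq\right\}.\tag{2}$$
Here $M<1$ is the Good–Turing missing mass after $m$ documents. We require that $m\to\infty$ while the rarest term remains unlikely to be seen (Theorem 2).
- If also $m=O(q)$ and (2) tends to zero, no adaptive crawler in our model improves (2) in the local minimax sense, even in the constant (Theorem 3).
- Under these conditions and a total budget $n$, the $\ln N$ in (1) becomes $\ln(N/n)$. Larger exponents allow polynomial gains. In an example with exponent two, the threshold budget for vanishing error falls from $N^{1/2}$ to $N^{1/3}$ (Corollary 1 and Example 1).

Section 2 reviews earlier work, Section 3 defines the model and the algorithm, and Section 4 states the results. Section 5 explains the gain and its limits. The proofs are in the appendix.

## 2 Related work

### 2.1 Average degree estimation

The closest result is Theorem 2 of [16]. Inverse degree weighting also underlies the size estimator of Katzir et al. [10].

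Several later algorithms use access that a search form does not offer. Dasgupta et al. [6] sample in proportion to the degree plus a constant. Beretta and Tětek [3] combine a truncated harmonic mean with uniform samples. Beretta et al. [2] obtain polynomial savings from structural queries, given uniform vertices or the number of vertices. For pure crawlers, Chierichetti and Haddadan [5] prove a worst-case lower bound of mixing time times average degree. Their bound shows that savings like ours need some hypothesis on the graph.

### 2.2 Variance reduction and unseen terms

Averaging over all terms of a sampled document is a form of Rao–Blackwellization, used in search engine measurement by Broder et al. [4] and Bar-Yossef and Gurevich [1]. Measuring only a subsample of a cheap first sample is Neyman's two-phase sampling [12], and our weights are those of Horvitz and Thompson [9]. The link between singletons and missing mass is due to Good and Turing [8]. Poissonized priors are standard in lower bounds for support size; see Wu and Yang [17].

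To our knowledge, the trade-off (2) and its optimality among adaptive crawlers are new.

## 3 Problem definition

A source is a bipartite graph with $D$ documents and $N$ terms. The term degrees are $d_1\ge\dots\ge d_N\ge1$, and their sum is $\tau$. Document $x$ has $\ell_x$ terms. We write $\ell=\tau/D$ and $f_t=d_t/D$.

A *crawler* may download any document. It may also query any term it has read, and it then receives the full list of matching documents. Term names are independent random labels. The lower bound allows all of this. Our algorithm needs only a starting document, match counts and random matches.

The *risk* of an estimator $Z$ of $1/\langle d\rangle$ is

$$\mathcal R(Z)=\mathbb E\,(\langle d\rangle Z-1)^2 .$$

This is the quantity computed in [16] before the Delta method is applied. The estimate of $\langle d\rangle$ is $1/Z$, and $|\langle d\rangle Z-1|\le\varepsilon$ holds with probability at least $1-\mathcal R(Z)/\varepsilon^2$.

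One step of the walk chooses a uniform term of the current document, then a uniform document containing that term. Its kernel

$$P(x,y)=\sum_{t\in x\cap y}\frac1{\ell_xd_t}$$

is reversible for $\pi_x=\ell_x/\tau$ and positive semidefinite. Let $\lambda$ be its second largest eigenvalue, and let $\vartheta=(1+\lambda)/(1-\lambda)$.

**Algorithm 1: Screened random walk**

*Input:* a starting document, burn-in $b$, length $m$, and rates $r,\eta\in(0,1]$.

1. Walk $b$ steps. Then record $m$ consecutive documents $X_1,\dots,X_m$.
2. For each term $t$ read, let $k_t=\#\{j:t\in X_j\}$. Set $r_t=r$ if $k_t=1$, and $r_t=\eta r$ otherwise.
3. Select each such term independently with probability $r_t$, and query its degree.
4. Return
$$Z=\sum_{t\text{ selected}}\frac{Y_t}{r_t},\qquad Y_t=\frac1m\sum_{j=1}^m\varphi_t(X_j),\qquad \varphi_t(x)=\frac{\mathbf 1\{t\in x\}}{d_t\ell_x}.$$

We call the queries of step 3 *extra queries*. If the starting document is empty, the algorithm returns zero.

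In a *random corpus*, each term $t$ independently occupies a uniformly random set of $d_t$ documents. Expectations then include the corpus. Limits are taken as $N\to\infty$, and $\asymp$ means equality up to constant factors. We use two conditions.

**(Z)** For a fixed $s\ge1$ and a shift $\alpha\ge0$ with $\alpha+1=O(N^{1-1/s})$, uniformly in $i$,
$$f_i\asymp\left(\frac{\alpha+1}{\alpha+i}\right)^s .$$

**(L)** $\ell\ge50\ln\tau$.

Condition (Z) asks for Zipf's law only up to constant factors, and it places the top term in a constant fraction of the documents. For $s=1$ the shift is bounded, as in [16]. Condition (L) makes the walk mix. We put $B=(N+\alpha)/(1+\alpha)$.

## 4 Estimators

**Table 1** Summary of notations

| Notation | Meaning | Definition |
|---|---|---|
| $H$ | variance factor of the harmonic mean | $\langle d\rangle\langle1/d\rangle$ |
| $\mu_t$ | mean count of $t$ in $m$ uniform documents | $mf_t$ |
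| $U$ | bound on their expected vocabulary | $\sum_t\min\{1,\mu_t\}$ |
| $F$ | their expected singletons, in Poisson form | $\sum_t\mu_te^{-\mu_t}$ |
| $M$ | missing mass | $F/(m\ell)$ |
| $\Lambda$ | screened variance factor | $HM$ |
| $\rho$ | spread of document lengths | $\max\ell_x/\min\ell_x$ |
| $\kappa$ | variance between documents | $\operatorname{Var}_\pi(\langle d\rangle\sum_t\varphi_t)$ |
| $J$ | second moment of the term weights | $\langle d\rangle^2\sum_t\mathbb E_\pi\varphi_t^2$ |

### 4.1 Harmonic mean estimator

The average of $1/d_t$ over $n$ independent degree-proportional terms has risk exactly $(H-1)/n$. Along the stationary walk the risk is at least this large. Indeed, the term-to-term kernel is also reversible and positive semidefinite, so all covariances are nonnegative.

### 4.2 Screened estimator

**Theorem 1** *On any connected document-term graph, let the walk be stationary and put $r'=\eta r$. Then $\mathbb EZ=1/\langle d\rangle$ and*

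$$\mathcal R(Z)\le\frac{\vartheta\kappa}m+\Big(\frac1r-1\Big)\frac Jm+\Big[\frac1{r'}-1+\rho\Big(\frac1{r'}-\frac1r\Big)\Big]\Big(\frac1N+(\vartheta-1)\frac Jm\Big).\tag{3}$$

*In particular, $\eta=1$ and $r=\min\{1,q/(\rho U)\}$ use at most $q$ extra queries in expectation and give*

$$\mathcal R(Z)\le\frac{\vartheta\kappa}m+\frac1q\Big(\rho^2\vartheta H\frac U{m\ell}+\rho\Big).\tag{4}$$

*For independent draws from $\pi$, (3) holds with $\vartheta=1$ and without connectivity.*

*Proof* See Appendix A.2.

Jensen's inequality gives $\kappa\le H-1$. In (4), the factor $H$ is discounted by $U/(m\ell)\le1$, which plays the role of the ratio of distinct terms to term occurrences in the sample.

For random corpora the leading constant can be identified. Define

$$v(m,q)=H\max\Big\{\frac1{m\ell},\frac Mq\Big\}=\frac{\Lambda}{\min\{F,q\}}.$$

**Theorem 2** *Consider a random corpus satisfying (Z) and (L), and let $m\to\infty$ with $m=o(B^s)$. Run Algorithm 1 from a fixed document with $b=\lceil\ln\tau\rceil$ and fixed $\eta$. Uniformly in $r\in(0,1]$, it makes at most $(1+O(\eta)+o(1))\,rF$ extra queries in expectation, and*

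$$\mathcal R(Z)\le(1+o(1))\frac H{rm\ell}.$$

*Consequently, for every $q>0$, suitable $r$ and $\eta\to0$ use at most $q$ extra queries in expectation and give*

$$\mathcal R(Z)\le(1+o(1))\,v(m,q).\tag{5}$$

*If $s=1$ and the documents are independent draws from $\pi$, then (5) holds with $\eta=1$ and without (L).*

*Proof* See Appendix A.3.

The last statement corresponds to the independence assumption of [16].

### 4.3 Optimality

A lower bound must leave the degree sequence slightly uncertain. Let $n_d(y)=\#\{i:d_i\ge y\}$. For $0<\delta\le1/10$, let $\mathcal N_\delta$ consist of the sequences $d'$, of any length, that take only values occurring in $d$ and satisfy

$$|n_{d'}(y)-n_d(y)|\le\delta\,n_d(y)\qquad\text{for all }y.$$

The number of documents remains $D$.

**Theorem 3** *Fix $\delta$. Assume (Z), $m=o(B^s)$, $m=O(q)$ and $v(m,q)\to0$. Consider any adaptive randomized crawler, which may know $d$. Suppose that on the random corpus of every $d'\in\mathcal N_\delta$ it makes at most $m$ downloads, and at most $q$ queries in expectation. Then for some $d'\in\mathcal N_\delta$ its risk in estimating $1/\langle d'\rangle$ is at least $(1-o(1))\,v(m,q)$.*

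*Proof* See Appendix A.4.

The bound (5) holds throughout $\mathcal N_\delta$ up to a factor $1+O(\delta)$ (Appendix A.5), so the two theorems concern the same minimax problem. The walk adds $b$ downloads and $O(b+m)$ queries of its own. These are negligible when $\ln\tau\ll m\ll q$, and the constants then match as $\delta\to0$.

Now let $n$ bound the number of downloads plus the expected number of queries, including those of the walk. We call a risk *optimal* if Algorithm 1 attains it with suitable parameters and Theorem 3 excludes anything smaller.

**Corollary 1** *Consider a random corpus satisfying (Z) and (L), with $\ln\tau=o(n)$ and $n=o(B^s)$.*

*(a) If $s=1$ and $d_i=(1+o(1))A/(\alpha+i)$ uniformly in $i$, the optimal risk is*
$$(1+o(1))\,\frac{\ln(N/n)}{2n}.$$

*(b) If $s>1$, then $H\asymp B^{s-1}$. The optimal risk has order*
$$\frac H{n\ell}+\frac H{n^{2-1/s}}$$
*whenever this expression tends to zero.*

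*Proof* See Appendix A.5.

**Example 1** Take $D=N$ and $d_i=\lceil N^2/(\sqrt N+i)^2\rceil$. Conditions (Z) and (L) hold with $s=2$ and $H\asymp\ell\asymp B\asymp\sqrt N$. For $N^{1/3}\ll n\ll N$, the optimal risk has order $\sqrt N/n^{3/2}$. The harmonic mean has risk of order at least $\sqrt N/n$.

## 5 Discussions

The gain has a simple informal explanation. Most of the vocabulary consists of rare terms, yet they make up only about $1/H$ of the text. The harmonic mean therefore meets one about every $H$ queries. Discarding repeated terms keeps a fraction $M$ of the sampled text and loses almost none of its rare terms. A rare term is then met about every $HM$ queries.

At exponent one, $H/\ell$ is bounded, so the first term of $v(m,q)$ is $O(1/m)$. After burn-in, the logarithm thus affects only the queries. The improvement on (1) is a factor $1/(1-\gamma)$ at $n=N^\gamma$, and it is unbounded at $n=N^{1-o(1)}$. For $n=N^{o(1)}$, Corollary 1 shows that the order of (1) cannot be improved in this model.

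Larger exponents matter because (1) can understate the variance on real text. The relative standard error of $0.1741$ reported in [16] for 5000 Reuters samples corresponds to a variance factor near 150, whereas (1) gives less than 6.

The optimality results concern random corpora. If rare terms concentrate in a few documents, Theorem 1 still applies, but $\kappa$ may be comparable to $H$. Theorem 3 does not cover uniform term samples or predictions of frequency from spelling. We have not run experiments.

## 6 Conclusions

Repetitions in downloaded text tell a crawler where to spend its queries. On random corpora satisfying (Z) and (L), screening multiplies the variance per query by the missing mass, until the documents themselves become the bottleneck. In the stated range of budgets, no crawler in our model does better in the local minimax sense. The exact risk for corpora with topical structure remains open.

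## References

1. Z. Bar-Yossef and M. Gurevich. Efficient search engine measurements. *ACM Transactions on the Web*, 5(4), 2011.
2. L. Beretta, D. Chakrabarty, and C. Seshadhri. Faster estimation of the average degree of a graph using random edges and structural queries. arXiv:2507.06925, 2025.
3. L. Beretta and J. Tětek. Better sum estimation via weighted sampling. arXiv:2110.14948, 2021.
4. A. Broder et al. Estimating corpus size via queries. In *CIKM*, 2006.
5. F. Chierichetti and S. Haddadan. On the complexity of sampling vertices uniformly from a graph. arXiv:1710.08815, 2017.
6. A. Dasgupta, R. Kumar, and T. Sarlós. On estimating the average degree. In *WWW*, 2014.
7. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.
8. I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.
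9. D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 47:663–685, 1952.
10. L. Katzir, E. Liberty, and O. Somekh. Estimating sizes of social networks via biased sampling. In *WWW*, 2011.
11. C. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability*, 14:958–970, 2004.
12. J. Neyman. Contribution to the theory of sampling human populations. *JASA*, 33:101–116, 1938.
13. D. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, second edition, 2017.
14. M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
15. J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
16. Y. Wang, J. Liang, and J. Lu. Discover hidden web properties by random walk on bipartite graph. *Information Retrieval*, 17, 2014.
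17. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. arXiv:1504.01227, 2015.

## Appendix

### A.1 Zipf sums

Put $a=\alpha+1$ and $\beta=d_N\langle1/d\rangle$. The definitions give

$$\frac\Lambda F=\frac H{m\ell}=\frac\beta{Nmf_N}.\tag{6}$$

**Lemma 1** *Assume (Z), $m\to\infty$ and $m=o(B^s)$. Then $\beta\asymp1$, $Nf_N=O(1)$ and $mf_N\to0$. Moreover:*

- *if $s=1$, then $\ell\asymp H\asymp\ln N$, $F\sim U\asymp m\ln(N/m)$ and $\Lambda\asymp\ln(N/m)$;*
- *if $s>1$, then $\ell\asymp a$, $H\asymp B^{s-1}$, $F\asymp U\asymp am^{1/s}$ and $\Lambda\asymp Hm^{1/s-1}$.*

*In both cases $H\to\infty$, $F=o(N)$ and $m=o(D)$.*

*Proof* We have $B\sim N/a\to\infty$ and $f_N\asymp B^{-s}$. Hence $mf_N\to0$ and $Nf_N\asymp a^sN^{1-s}=O(1)$. Since $f_N\ge1/D$, also $m=o(D)$. The ranks $i\ge N/2$ have $d_i\asymp d_N$, so $\beta\asymp1$. Summing the $f_i$ gives $\ell$, and (6) then gives $H$.

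Let $i_*=am^{1/s}$, so that $a=o(i_*)$ and $i_*=o(N)$. The ranks up to $i_*$ contribute at most $i_*$ to each of $F$ and $U$. The later ranks have $\mu_i\asymp(i_*/i)^s=O(1)$. Their contribution to either sum has order $i_*\ln(N/i_*)$ if $s=1$, and order $i_*$ if $s>1$. Both orders are $o(N)$. Finally,
$$0\le U-F\le\sum_i\min\{1,\mu_i^2\}=O(i_*),$$
which gives $F\sim U$ for $s=1$. The orders of $\Lambda$ follow from (6). ∎

### A.2 Proof of Theorem 1

Since $\mathbb E_\pi\varphi_t=1/\tau$, the sum $Y=\sum_tY_t$ has mean $N/\tau$. Given the walk, $Z$ has mean $Y$ and variance $\sum_t(1/r_t-1)Y_t^2$. Thus $Z$ is unbiased, and

$$\operatorname{Var}Z=\operatorname{Var}Y+\mathbb E\sum_t(1/r_t-1)Y_t^2 .\tag{7}$$

For any function $\varphi$, the spectral theorem gives
$$0\le\operatorname{Cov}(\varphi(X_i),\varphi(X_j))\le\lambda^{|i-j|}\operatorname{Var}_\pi\varphi .$$
Also $\sum_{i\ne j}\lambda^{|i-j|}\le m(\vartheta-1)$. Hence $\langle d\rangle^2\operatorname{Var}Y\le\vartheta\kappa/m$.

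Write $Y_t^2=\Delta_t+C_t$, where
$$\Delta_t=\frac1{m^2}\sum_j\varphi_t(X_j)^2,\qquad C_t=\frac1{m^2}\sum_{i\ne j}\varphi_t(X_i)\varphi_t(X_j).$$
Stationarity and the covariance bound give

$$\langle d\rangle^2\sum_t\mathbb E\Delta_t=\frac Jm,\qquad\langle d\rangle^2\sum_t\mathbb EC_t\le\frac1N+(\vartheta-1)\frac Jm.\tag{8}$$

If $k_t=1$, then $C_t=0$. If $k_t\ge2$, then $\Delta_t\le\rho C_t$, because the nonzero values of $\varphi_t$ are within a factor $\rho$ of each other. In both cases
$$\Big(\frac1{r_t}-1\Big)Y_t^2\le\Big(\frac1r-1\Big)\Delta_t+\Big[\frac1{r'}-1+\rho\Big(\frac1{r'}-\frac1r\Big)\Big]C_t .$$
With (7) and (8), this proves (3). For independent draws the covariances vanish for $i\ne j$, and empty documents are ignored.

Let $\pi(t)=\sum_{x\ni t}\pi_x$, so that $\pi(t)\le\rho f_t$. The expected number of extra queries is at most $r\sum_t\min\{1,m\pi(t)\}\le r\rho U$. Furthermore,

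$$J=\frac\tau{N^2}\sum_t\frac1{d_t^2}\sum_{x\ni t}\frac1{\ell_x}\le\frac{\rho H}\ell.\tag{9}$$

Substituting $\eta=1$, $1/r-1\le\rho U/q$ and $U\le N$ in (3) gives (4). ∎

### A.3 Proof of Theorem 2

We use only $\ell\ge40\ln\tau$. Each $\ell_x$ is a sum of independent Bernoulli variables with means $f_t$, so the Chernoff bounds [14] apply. Let $L_t$ be this sum with term $t$ omitted. Given $t\in x$, the length $\ell_x$ is distributed as $1+L_t$.

**Step 1: the means of $J$ and $\kappa$.** This step needs only $\ell\to\infty$. We have
$$\mathbb E\frac1{1+L_t}=\int_0^1\mathbb Ez^{L_t}\,dz\le\int_0^1e^{-(\ell-1)(1-z)}dz\le\frac1{\ell-1}.$$
The identity in (9) therefore gives $\mathbb EJ\le H/(\ell-1)$.

Put $u_t=\langle d\rangle/d_t-1$ and $W_x=\sum_{t\in x}u_t$. Then
$$\kappa=\frac1\tau\sum_x\frac{W_x^2}{\ell_x},\qquad\sum_tf_tu_t=0,\qquad\sum_tf_tu_t^2=\ell(H-1),$$
where empty documents contribute zero. In particular, $\mathbb EW_x^2\le\ell H$.

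Let $\varepsilon=\ell^{-1/3}$. The event $\ell_x\ge(1-\varepsilon)\ell$ contributes at most $H/(1-\varepsilon)$ to $\mathbb E[W_x^2/\ell_x]$. On its complement we use the Cauchy–Schwarz bound $W_x^2/\ell_x\le\sum_{t\in x}u_t^2$. As $1+L_t\ge\ell_x$, the complement contributes at most
$$\sum_tf_tu_t^2\,\Pr\big(1+L_t<(1-\varepsilon)\ell\big)\le\ell He^{-\varepsilon^2\ell/2}=o(H).$$
Thus

$$\mathbb EJ\le(1+o(1))H/\ell,\qquad\mathbb E\kappa\le(1+o(1))H/\ell.\tag{10}$$

**Step 2: mixing.** Let $\xi_t\in\{0,1\}^D$ indicate the documents of $t$, and put
$$\Sigma=\sum_t\frac1{d_t}(\xi_t-f_t\mathbf1)(\xi_t-f_t\mathbf1)^{\mathsf T}.$$
For $w\perp\mathbf1$, the Rayleigh quotient of $P$ in $L^2(\pi)$ equals $w^{\mathsf T}\Sigma w/\sum_x\ell_xw_x^2$. The Courant–Fischer theorem gives $\lambda\le\|\Sigma\|/\min_x\ell_x$.

The summands of $\Sigma$ are independent and positive semidefinite, with norm at most one. Summand $t$ has mean $\frac{1-f_t}{D-1}(I-\mathbf1\mathbf1^{\mathsf T}/D)$, so $\|\mathbb E\Sigma\|\le2\ell/\langle d\rangle$. For such sums, the matrix Chernoff bound [15, Theorem 1.1] gives
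$$\Pr(\|\Sigma\|\ge u)\le D\,(e\|\mathbb E\Sigma\|/u)^u\qquad\text{for }u\ge\|\mathbb E\Sigma\|.$$
Note that $\langle d\rangle\ge H\to\infty$. With $u=\ell/\sqrt{\ln\langle d\rangle}$, the right side is eventually at most $D\exp(-\ell\sqrt{\ln\langle d\rangle}/2)$.

Each $\ell_x$ lies outside $[\ell/2,2\ell]$ with probability at most $2e^{-\ell/8}$. Since $D\le\tau$, there is an event $\mathcal E$ of probability at least $1-3\tau^{-4}$ on which $\rho\le4$ and $\lambda\le2/\sqrt{\ln\langle d\rangle}=o(1)$.

Outside $\mathcal E$ we use $Y\le1$, which gives $\mathbb E[Z^2\mid\text{walk}]\le1/r'$. The contribution to the risk is $O(\tau^{-2}/r')$. This is $o(H/(rm\ell))$, since $m\ell\le\tau$. The contribution to the extra queries is $O(rN\tau^{-4})=o(rF)$.

On $\mathcal E$, the spectral bound $P^b(x,y)/\pi_y\le1+\lambda^b/\min_z\pi_z$ [13, Chapter 12] shows that $X_1$ has density at most $1+\tau\lambda^b=1+o(1)$ with respect to $\pi$. We may therefore assume stationarity, at the cost of a factor $1+o(1)$ in both the risk and the queries.

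**Step 3: the risk.** Apply (3) on $\mathcal E$ and average using (10). The first two terms total at most $(1+o(1))H/(rm\ell)$. The square bracket is at most $5/(\eta r)$. The factor multiplying it has mean $o(H/(m\ell))$, because $\vartheta-1=o(1)$ and, by (6), $1/N=o(H/(m\ell))$. This proves the risk bound.

**Step 4: the queries.** Conditioning on the documents of $t$ gives

$$\mathbb E\pi(t)\le f_t(1+1/\ell),\qquad\mathbb E|\pi(t)-f_t|\le f_t(1+\sqrt\ell)/\ell.\tag{11}$$

So the expected number of distinct terms read is at most $(1+o(1))U$. We claim that, uniformly in $t$,

$$\Pr(k_t=1,\ \mathcal E)\le\mu_te^{-\mu_t}+o(1)\min\{1,\mu_t\}.\tag{12}$$

We use the operator comparison of León and Perron [11]. Fix a corpus in $\mathcal E$ and $z\in(0,1)$. In $L^2(\pi)$, let $Q$ be multiplication by $z^{\mathbf 1\{t\in x\}/2}$, let $w=Q\mathbf1$, and let $\Pi$ be the projection on constants. Then
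$$\mathbb Ez^{k_t}=\langle w,(QPQ)^{m-1}w\rangle,\qquad\sigma:=\|w\|^2=1-(1-z)\pi(t).$$
From $\Pi\preceq P\preceq(1-\lambda)\Pi+\lambda I$ we get $\langle w,QPQw\rangle\ge\sigma^2$ and $\|QPQ\|\le(1-\lambda)\sigma+\lambda$. Jensen's inequality for the spectral measure of $w$ and the norm bound now give

$$\big(1-(1-z)\pi(t)\big)^m\le\mathbb Ez^{k_t}\le\big(1-(1-\lambda)(1-z)\pi(t)\big)^{m-1}.\tag{13}$$

It suffices to prove (12) along subsequences of terms with $\mu_t\to\mu\in[0,\infty]$. If $\mu=0$, it follows from $\Pr(k_t=1)\le m\,\mathbb E\pi(t)$ and (11). Otherwise (11) gives $\pi(t)/f_t\to1$ in probability. By (13), $\mathbb E[z^{k_t}\mathbf1_{\mathcal E}]\to e^{-\mu(1-z)}$, read as zero when $\mu=\infty$. Convergence of generating functions implies convergence of their coefficients, which proves (12).

Summing (12), the expected number of extra queries is at most $r(F+o(U))+(1+o(1))\eta rU$. Since $U=O(F)$, this is the stated bound.

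Now let $\eta\to0$ slowly enough that the risk bound persists. The query bound becomes $(1+\epsilon_N)rF$ with $\epsilon_N\to0$. The choice $r=\min\{1,q/((1+\epsilon_N)F)\}$ gives (5).

**Step 5: independent draws.** For $s=1$ we have $\ell\to\infty$, so (10) and (11) hold without (L). With $\eta=\vartheta=1$, the bound (3) does not involve $\rho$ and gives risk at most $(1+o(1))H/(rm\ell)$. The expected number of queries is at most $(1+o(1))rU$, and $U\sim F$. Choose $r$ as in Step 4. ∎

### A.4 Proof of Theorem 3

Write $v=v(m,q)$. The facts $\beta\asymp1$ and $Nf_N=O(1)$ do not depend on $m$. With (6) they give

$$1/m=O(v),\qquad F=O(\Lambda m).\tag{14}$$

Hence $m\to\infty$ and Lemma 1 applies.

Shrinking $\delta$ preserves the hypotheses, so we may take it as small as we wish. Fix also a large $K$. We let $N\to\infty$ first, and then $K\to\infty$ and $\delta\to0$. The symbol $\epsilon_K$ denotes quantities for which $\limsup_N|\epsilon_K|\to0$ as $K\to\infty$.

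**Step 1: a family of degree sequences.** Let $h_t(k)$ be the probability that $t$ occurs in exactly $k$ of $m$ given documents, and let $h_t=h_t(1)$. Let $T_0=\{t:\mu_t\le K\}$. As $m\to\infty$ and $m=o(D)$, uniformly on $T_0$,
$$h_t=\mu_t\prod_{j=1}^{m-1}\Big(1-\frac{d_t-1}{D-j}\Big)=(1+o(1))\mu_te^{-\mu_t}.$$
The terms outside $T_0$ contribute at most $Ke^{-K}U$ to $F$. Therefore
$$F_0:=\sum_{t\in T_0}h_t=(1+\epsilon_K)F .$$

Put $x_t=d_t/d_N$ and $S=\{t:x_t\le K\}$. On $S$ we have $\mu_t\le Kmf_N\to0$, so eventually $S\subseteq T_0$. Define
$$g_t=\Big(\frac1{x_t}-c\Big)\mathbf1\{t\in S\},\qquad c=\frac{\sum_Sh_t/x_t}{\sum_Sh_t}=(1+o(1))\frac{|S|}{\sum_Sx_t}.$$
Then $|g_t|\le1$ and $\sum_tg_th_t=0$.

By (Z), $S$ contains all ranks $i\ge CNK^{-1/s}$ for a constant $C$, and on these ranks $x_i$ is at least a constant times $N/i$. Hence $c=O(1/\ln K)$. Since $\sum_t1/x_t=N\beta$, it follows that

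$$A_1:=\frac1N\sum_tg_t=\beta+\epsilon_K,\qquad A_2:=\frac1\tau\sum_tg_td_t=O(K/H)=o(1).\tag{15}$$

Eventually $c\sum_Sx_t\le2|S|$. Together with (6), this gives

$$\sum_tg_t^2\mu_t=mf_N\Big(\sum_S\frac1{x_t}-2c|S|+c^2\sum_Sx_t\Big)\le mf_NN\beta=\frac{\beta^2F}\Lambda.\tag{16}$$

Let $|\theta|\le\theta_0=\delta/2$. Form a random sequence $d'$ by keeping the terms outside $T_0$ and replacing each $t\in T_0$, independently, by a Poisson$(1+\theta g_t)$ number of terms of degree $d_t$. We say that these terms have *type* $t$.

Let $\mathcal G=\{d'\in\mathcal N_\delta\}$. By (Z), the number $i_0$ of kept terms is at least $c_1m^{1/s}$, where $c_1>0$ depends on $K$. If $n_d(y)\le i_0$, then $n_{d'}(y)=n_d(y)$. If $n_d(y)=j>i_0$, then $n_{d'}(y)-i_0$ is Poisson with mean within $\delta j/2$ of $j-i_0$. Summing Poisson tail bounds over $j>i_0$ gives, for some $c_2>0$ depending on $K$ and $\delta$,

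$$\Pr(\mathcal G^c)=O\big(e^{-c_2m^{1/s}}\big)=o(m^{-2}),\tag{17}$$

uniformly in $\theta$.

**Step 2: simulating the crawler.** Give each term of $d'$ an independent uniform subset of $D$ abstract slots, of size equal to its degree. Call its intersection with the first $m$ slots its *pattern*. A simulator that knows the nonempty patterns, and may ask for degrees, answers the crawler as follows.

- The $j$th distinct document downloaded contains the unqueried terms whose pattern includes $j$. It also contains the queried terms whose announced list includes that document.
- At the first query of a term, the simulator asks for its degree. It completes the known occurrences to a list of that size, using uniformly random documents not yet downloaded.

Condition on all degrees and on the transcript after $j$ downloads. In both the real and the simulated interaction, the unqueried terms are independent. One with degree $d$ and $k$ occurrences so far appears in the next new document with probability $(d-k)/(D-j)$. If it is queried instead, its remaining occurrences are uniform. By induction the two transcripts have the same law.

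Given its size, a pattern is uniform whatever the degree. So the patterns given their sizes, the names, and all data on kept terms can be generated without knowing $\theta$. The numbers of terms of type $t$ with pattern size $k$ are independent Poisson variables with means $(1+\theta g_t)h_t(k)$.

**Step 3: Fisher information.** The crawler's output can be produced from either of two experiments.

The first reveals all these Poisson counts for $k\ge1$. Since $\sum_{k\ge1}h_t(k)\le\mu_t$, (16) bounds its information by

$$\frac{\beta^2F}{(1-\theta_0)\Lambda}.\tag{18}$$

The second has three parts.

*(i) The counts for $k\ge2$.* On $S$ we have $\sum_{k\ge2}h_t(k)\le\mu_t^2\le Kmf_N\mu_t$. This part therefore has information $O(Kmf_NF/\Lambda)$. That is $o(q/\Lambda)$, because $f_NF=o(Nf_N)=o(1)$ and $m=O(q)$.

*(ii) The total number $\widehat F$ of typed terms with $k=1$.* This is Poisson with mean $\sum_{T_0}(1+\theta g_t)h_t=F_0$, so it carries no information.

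*(iii) The types of those singletons that the crawler queries.* Given $\widehat F$, the types are independent with probabilities $(1+\theta g_t)h_t/F_0$. They are also independent of the names, the patterns and part (i). By (16) and $h_t\le\mu_t$, each revealed type has information at most
$$\frac{\beta^2F}{(1-\theta_0)\Lambda F_0}.$$

Let $\nu\le\widehat F$ be the number of types revealed. The budget applies on $\mathcal G$. By Cauchy–Schwarz, (14) and (17),
$$\mathbb E\nu\le q+(F_0+1)\Pr(\mathcal G^c)^{1/2}=q+o(\Lambda)=(1+o(1))q,$$
where the last step uses $\Lambda\le vq$.

Whether another type is revealed depends only on the past. The scores of successive types are thus martingale differences, and they are orthogonal to the score of part (i). Their variances add, so part (iii) has information at most $\mathbb E\nu$ times the bound per type.

Use the first experiment if $F\le q$, and the second otherwise. In both cases, uniformly in $\theta$,

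$$I(\theta)\le\frac{(1+\epsilon_K)\beta^2\min\{F,q\}}{(1-\theta_0)\Lambda}=\frac{(1+\epsilon_K)\beta^2}{(1-\theta_0)v}.\tag{19}$$

**Step 4: the van Trees inequality.** Draw $\theta$ from the density proportional to $(1-\theta^2/\theta_0^2)^2$ on $[-\theta_0,\theta_0]$. This density vanishes at the endpoints and has Fisher information $10/\theta_0^2$. For a smooth likelihood and a smooth function $\psi$, the van Trees inequality [7] states that every statistic $\widehat\psi$ satisfies
$$\mathbb E(\widehat\psi-\psi(\theta))^2\ge\frac{(\mathbb E\psi'(\theta))^2}{\mathbb EI(\theta)+10/\theta_0^2}.$$
Our likelihoods are finite products of positive affine and exponential functions of $\theta$, so the inequality applies.

Take $\psi(\theta)=(1+\theta A_1)/(1+\theta A_2)$. By (15), $\psi'=\beta+\epsilon_K$ uniformly in $\theta$. Since $v\to0$ and $\beta\asymp1$, (19) gives

$$\mathbb E(\widehat\psi-\psi(\theta))^2\ge(1-\theta_0)(1+\epsilon_K)\,v.\tag{20}$$

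**Step 5: from $\psi$ to the average degree.** Let $N'$ and $\tau'$ be the length and the sum of $d'$, and put
$$\Xi=\frac{\langle d\rangle}{\langle d'\rangle}=\frac{N'/N}{\tau'/\tau}.$$
Given $\theta$, the ratio $N'/N$ has mean $1+\theta A_1$ and variance at most $2/N$. The ratio $\tau'/\tau$ has mean $1+\theta A_2$ and variance at most $2\sum_{T_0}d_t^2/\tau^2\le2K/(m\ell)$. Both variances are $o(v)$, by (6) and Lemma 1. On $\mathcal G$ both ratios lie in $[1-\delta,1+\delta]$. Hence $\mathbb E[(\Xi-\psi)^2\mathbf1_{\mathcal G}]=o(v)$.

Let $Z$ be the crawler's output, and let $\mathcal R^*$ be its largest risk over $\mathcal N_\delta$. Take $\widehat\psi$ to be $\langle d\rangle Z$ clipped to $[0,2]$. On $\mathcal G$,
$$|\widehat\psi-\Xi|\le\Xi\,|\langle d'\rangle Z-1|\le\frac{1+\delta}{1-\delta}\,|\langle d'\rangle Z-1|.$$
Outside $\mathcal G$ we have $|\widehat\psi-\psi|\le2$. The triangle inequality in $L^2$, with (14) and (17), gives
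$$\|\widehat\psi-\psi\|_2\le\frac{1+\delta}{1-\delta}\sqrt{\mathcal R^*}+o(\sqrt v).$$
Combine this with (20), then let $K\to\infty$ and $\delta\to0$. ∎

### A.5 Uniformity and proof of Corollary 1

Let $d'\in\mathcal N_\delta$. With the convention $d_j=d_N$ for $j>N$,
$$d_{\lceil i/(1-\delta)\rceil}\le d'_i\le d_{\lceil i/(1+\delta)\rceil}.$$
So $d'$ satisfies (Z) with uniform constants. Its length and its sum are within a factor $1\pm\delta$ of $N$ and $\tau$. In particular, (L) gives $\ell'\ge40\ln\tau'$ for large $N$, which is all that Appendix A.3 uses.

Integrate by parts against the counting functions. The sum $\sum_t1/d_t$ changes by at most $2\delta N/d_N$, and $F$ changes by at most
$$\delta\sum_t\int_0^{\mu_t}|1-u|e^{-u}\,du\le\delta U .$$
Both changes are $O(\delta)$ in relative terms. After $r$ is reduced by a factor $1+O(\delta)$, one choice of parameters therefore respects the budget throughout $\mathcal N_\delta$. Its risk there is at most $(1+O(\delta)+o(1))\,v(m,q)$.

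**Part (a).** Here $A\asymp D$ and $\langle1/d\rangle\sim N/(2A)$, so $H/\ell\sim D/(2A)$. For $m\to\infty$ with $m=o(N)$, we have $F\sim U\sim(mA/D)\ln(N/m)$. By (6),
$$\Lambda\sim\tfrac12\ln(N/m).$$
Theorem 3 with $m=q=n$ gives the lower bound. It applies because $\ln N\le\ln\tau=o(n)$ forces $v(n,n)\to0$.

For the upper bound take $m=\lceil n/\sqrt{\ln(N/n)}\rceil$, which tends to infinity. The walk and its burn-in cost $o(n)$ requests, which leaves $q=(1-o(1))n$. Moreover $\ln(N/m)\sim\ln(N/n)$, and $H/(m\ell)=O(1/m)=o(\ln(N/n)/n)$. The claim follows from (5).

**Part (b).** By Lemma 1, whenever $m\asymp q\asymp n$,
$$v(m,q)\asymp\frac H{n\ell}+\frac H{n^{2-1/s}}.$$
Apply Theorem 2 with $m=q=\lfloor n/5\rfloor$, and Theorem 3 with $m=q=n$. ∎
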